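# Winning Lottery Tickets from Incomplete Classical Data: An Exponential Quantum Query Advantage and PromiseBQP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum ridgelet transform (QRT) was proposed as a fast way to find a winning lottery ticket, a small subnetwork of an exponentially wide shallow network on $\mathbb Z_P^D$. Its sampling task has since been dequantized. We prove that QRT gives an advantage over every classical algorithm when the wide network is pruned and the training set is incomplete.

Fix any prime $P$ and any nonconstant activation on $\mathbb Z_P$, such as the discretized ReLU. A teacher network with a known pruning mask labels $M$ inputs. These inputs determine the teacher stably and may be correlated with it. The task is to output a nearly best $s$-node approximation of the teacher under uniform inputs. We solve it with a number of quantum queries polynomial in $s$, the inverse accuracy, the stability constant and the label bound.

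For almost every mask, and for an explicit one, we construct random instances with $M=\Theta(P^D)$ that our algorithm solves with $O(1)$ queries and $\widetilde O(D)$ gates. Every classical algorithm needs $\widetilde\Omega(\sqrt M)$ queries. For specially constructed masks, the separation becomes $\operatorname{polylog}M$ versus $M^{1-\delta}$, for any fixed $\delta>0$. When circuits specify the mask and the data, the task is complete for PromiseBQP. All lower bounds hold already for $s=1$.

## 1 Introduction

A central aim of quantum machine learning (QML) is to accelerate tasks whose input is classical data and whose output is a classical neural network. Yamasaki et al. (2023) proposed such a task, motivated by the lottery ticket hypothesis of Frankle & Carbin (2019). They consider discretized networks

$$
x\longmapsto\sum_{a,b}w(a,b)\,g\big((a^\top x-b)\bmod P\big),\qquad x,a\in\mathbb Z_P^D,\quad b\in\mathbb Z_P .
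$$

Their **quantum ridgelet transform** (QRT) maps a state encoding a function to a state encoding its weights in time $\widetilde O(D)$. Measuring suitably processed weights selects the nodes of a small subnetwork.

That work proved no classical lower bound. Isogai et al. (2026) later solved its sampling task classically, in time polynomial in $D$, the number of examples and the other parameters. They observed that the ridgelet transform is an isometry, so training the full network only requires inverting a diagonal matrix. This leaves open whether QRT can find small networks in a way that no classical algorithm can match.

Other known advantages do not settle this question. The separations of Liu et al. (2021) and Jäger & Krems (2023) use quantum feature maps. The periodic-neuron learner of Lewis et al. (2025) uses quantum data, and its lower bounds concern restricted classes of classical algorithms. The hardness of linear systems (Harrow et al., 2009) lets the instance choose the matrix entries, whereas in a ridgelet network the activation fixes them. Zhao et al. (2026) prove advantages in memory for processing large classical datasets.

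Our starting point is that the diagonal structure disappears after pruning. A pruning mask is diagonal in the space of nodes, and a training set is diagonal in the space of inputs. Training then involves two noncommuting projections, and QRT passes between their bases. We prove the following for every fixed prime $P$ and every nonconstant activation.

1. (Sec. 3) Suppose that the labels come from a teacher with a known mask and determine that teacher stably. A quantum algorithm finds a nearly best $s$-node approximation of the teacher under uniform inputs. Its query count has no explicit dependence on $D$.
2. (Sec. 4.1) For almost every mask, there are random instances with $M=\Theta(P^D)$ examples that take $O(1)$ quantum queries and $\widetilde O(D)$ gates, but $\widetilde\Omega(\sqrt M)$ classical queries. The teacher is a Gaussian random network with one planted node. An arbitrarily small constant fraction of the labels is withheld, in a way that depends on the teacher.
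3. (Sec. 4.2) For specially constructed masks, classical algorithms need $M^{1-\delta}$ queries, while the quantum runtime is $\operatorname{polylog}M$. When circuits specify the mask and the data, the task is complete for PromiseBQP.

**Contribution to QML with neural networks.** The second result gives the comparison that motivated QRT, $\widetilde O(D)$ against $\exp(\Omega(D))$, as an unconditional theorem. It uses the original networks, permits the discretized ReLU, and produces a classical output.

The query bounds concern an exponentially large table that is already stored, and they do not count the cost of storing it. The completeness result needs neither a table nor quantum random access memory (QRAM). It says that dequantizing this task would dequantize all of PromiseBQP.

## 2 Winning Tickets from Incomplete Data

### 2.1 Formulation of Pruned Networks

We use the following conventions.

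- The prime $P$ is fixed. We write $N=P^D$, $\omega=e^{2\pi i/P}$ and $\chi_a(x)=\omega^{a^\top x}$. Norms and inner products of functions are averages over the whole domain, so $\|h\|^2=N^{-1}\sum_x|h(x)|^2$.
- The activation $g:\mathbb Z_P\to\mathbb R$ is fixed and has efficiently computable values, with $\sum_bg(b)=0$ and $\sum_bg(b)^2=1$. Any nonconstant activation can be normalized in this way. Implicit constants may depend on $P$ and $g$.
- A **node** is a function $g_{a,b}(x)=g(a^\top x-b)$ with $a\ne0$. It lies on the **line** $\ell=\{ta:t\ne0\}$.
- A **mask** $A\subseteq\mathbb Z_P^D\setminus\{0\}$ is a union of lines. The pruned network keeps the nodes with $a\in A$.

Let $H_\ell$ be the space of real functions in the span of $\{\chi_a:a\in\ell\}$. These spaces are mutually orthogonal. The nodes on $\ell$ span $H_\ell$, because

$$
\sum_b\omega^{vb}g_{a,b}=\Big(\sum_tg(t)\omega^{-vt}\Big)\chi_{va}
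$$

and the coefficient is nonzero for some $v\neq0$. Hence the pruned network represents exactly $H_A=\bigoplus_{\ell\subseteq A}H_\ell$. We write $\Pi$ for the projection onto $H_A$ and $h_\ell$ for the component of $h$ in $H_\ell$.

We use two results of Yamasaki et al. (2023). First, the matrix $R$ with entries $R_{(a,b),x}=N^{-1/2}g(a^\top x-b)$ is an isometry, and QRT implements it with $\widetilde O(D)$ gates. Second, their Fourier slice theorem states that

$$
\mathcal F_1[(Rh)(a,\cdot)](v)=\mathcal F_D[h](va)\,\overline{\mathcal F_1[g](v)},
$$

where $\mathcal F_1$ and $\mathcal F_D$ are unitary Fourier transforms. Summing squared moduli over $a\in\ell$ and over $v$ gives

$$
\sum_{a\in\ell,\,b}|(Rh)(a,b)|^2=N\|h_\ell\|^2,\qquad\text{and hence}\qquad R^\top\mathbf 1_AR=\Pi . \tag{1}
$$

### 2.2 Setting for Winning Tickets

An instance consists of a mask $A$, a teacher $f$ and a training set $\Omega\subseteq\mathbb Z_P^D$ of size $M$. We assume the following.

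- The teacher satisfies $f\in H_A$ and $\|f\|\le1$. Its labels satisfy $|f(x)|\le\Lambda$ on $\Omega$, where $\Lambda\ge1$.
- The training set is **$\kappa$-stable**:
$$
\|\mathbf 1_\Omega h\|\ge\|h\|/\kappa\qquad\text{for all }h\in H_A. \tag{2}
$$
In particular, least-squares training of the pruned network recovers $f$. We do not assume that $\Omega$ is independent of $f$.
- The data form a classical table whose entry at $x$ is $f(x)$ if $x\in\Omega$, and "missing" otherwise. A quantum algorithm queries the table and the mask in superposition. In our query lower bounds, a classical algorithm knows the entire mask and reads labels exactly.

Let $\mathrm{opt}_s$ be the minimum of $\|f-h\|^2$ over linear combinations $h$ of at most $s$ nodes of the pruned network. The **winning ticket task** is to output such a combination $\hat f$, including its weights, with

$$
\|f-\hat f\|^2\le\mathrm{opt}_s+\epsilon . \tag{3}
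$$

The risk in (3) includes the inputs whose labels are missing, so the ticket must generalize beyond a possibly biased training set.

Each feature of this setting matters. With no missing labels, classical Fourier search finds the heavy lines (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). With no pruning, (2) permits at most one missing label. If the risk were measured only on $\Omega$, polynomially many random examples would suffice to compare all small networks with bounded weights.

## 3 Quantum Algorithm for Finding Winning Tickets

Let $Q$ denote multiplication by the indicator of the missing inputs, and let $y=\mathbf 1_\Omega f$. Stability implies

$$
f=\sum_{j\ge0}(\Pi Q)^j\,\Pi y .
$$

This is the iteration of Gerchberg (1974) and Papoulis (1975) for band-limited signals; see also Donoho & Stark (1989). By (1), QRT implements each factor $\Pi$. We sum the terms by a linear combination of unitaries (Childs & Wiebe, 2012).

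**Algorithm 1** (Winning ticket from incomplete data).

*Input:* access to the table and the mask, and parameters $\kappa,\Lambda,s$ and $\epsilon\in(0,1]$.

*Output:* a network with at most $s$ nodes satisfying (3).

1. Set $\eta=\epsilon/(15\sqrt s)$. Let $J$ be the least power of two with $J\ge\kappa^2\ln(1/\eta)$.
2. Prepare a state with a flagged branch that encodes $\sum_{j<J}(\Pi Q)^j\Pi y$.
3. Apply QRT and measure. Repeat Steps 2 and 3, recording the lines seen in the flagged branch.
4. Estimate the component on each recorded line by Hadamard tests.
5. Return the best $s$-node approximation to the sum of the estimated components.

The following theorem bounds the cost. Its proof is in Appendix A.

**Theorem 3.1** (Runtime for finding winning tickets). *Under the assumptions of Sec. 2.2, Algorithm 1 achieves (3) with probability at least $0.99$. It makes $\operatorname{poly}(\kappa,\Lambda,s,1/\epsilon)$ queries to the table and the mask. It uses $\widetilde O(D)\operatorname{poly}(\kappa,\Lambda,s,1/\epsilon)$ further gates and classical operations.*

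## 4 Advantage over All Classical Algorithms

### 4.1 Exponential Advantage for Almost Every Mask

Call a mask **pseudorandom** if its density $\alpha=|A|/N$ and its Fourier coefficients satisfy

$$
\frac1{2P}\le\alpha\le1-\frac1{2P},\qquad \max_{x\ne0}\Big|\frac1N\sum_{a\in A}\chi_a(x)\Big|\le\frac D{\sqrt N}. \tag{4}
$$

Keeping each line independently with probability $1/2$ gives such a mask with probability $1-o(1)$. For large even $D$, an explicit example is

$$
A=\{a\ne0:\ a_1a_2+a_3a_4+\dots+a_{D-1}a_D=0\}. \tag{5}
$$

Membership in this mask can be decided with $O(D)$ gates.

We plant one node in a network with independent Gaussian weights. We then withhold a few labels so that the remaining ones show no bias toward that node. Its identity survives in a global correlation between the labels and the pattern of missing entries. This is a correlation of the Forrelation type (Aaronson & Ambainis, 2018). Appendix B proves the following theorem and verifies the two examples.

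**Theorem 4.1** (Exponential advantage for pseudorandom masks). *Fix $0<\rho\le(200P)^{-3}$. There is a constant $\epsilon>0$ such that every pseudorandom mask has a distribution of instances with the following properties, for $s=1$ and $D\to\infty$.*

1. *The set $\Omega$ omits each input independently with probability $\rho$, although it is correlated with $f$. With probability $1-o(1)$, the assumptions of Sec. 2.2 hold with $\kappa=2\sqrt P$ and $\Lambda=O(\sqrt D)$.*
2. *A quantum algorithm achieves (3) with probability $0.99-o(1)$. It makes $O(1)$ queries to the table and the mask and uses $\widetilde O(D)$ further operations.*
3. *Every classical algorithm making $o(\sqrt N/D^{3/2})$ queries achieves (3) with probability $o(1)$. This remains true if its output may contain $\sqrt N$ nodes.*

### 4.2 Nearly Maximal Advantage and Completeness

With a suitable mask, the pattern of missing labels can specify an entire quantum circuit. Fitting the labels forces the network to carry out that circuit, and the best single node displays the answer. We use a history-state linear system, as Harrow et al. (2009) do. The new step is to realize that system using only point evaluations of one fixed pruned network.

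Appendix C gives the construction, and Appendix D proves the next two theorems.

**Theorem 4.2** (Nearly maximal query advantage). *For every $\delta>0$ there are a constant $\epsilon>0$ and, for infinitely many $D$, a mask decidable in time $\operatorname{poly}(D)$ with the following property. There is a family of instances with this mask and*

$$
s=\Lambda=1,\qquad\kappa=\operatorname{poly}(D),\qquad M\ge N/\operatorname{poly}(D),
$$

*on which Algorithm 1 takes $\operatorname{polylog}M$ queries and operations. Every classical algorithm that succeeds on each instance with probability at least $2/3$ makes at least $N^{1-\delta}\ge M^{1-\delta}$ queries in the worst case.*

Reading all $N$ entries always suffices, so the exponent cannot exceed one.

Quantum-inspired algorithms often sample examples uniformly, or in proportion to their squared labels (Tang, 2019). On the instances of Theorems 4.1 and 4.2, rejection sampling simulates both operations with $\operatorname{poly}(D)$ expected queries. The separations therefore persist when these operations are allowed.

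In the **circuit version** of the task, Boolean circuits compute the mask and the table, with labels given to the precision required in Appendix A. The parameters $\kappa,\Lambda,s,1/\epsilon$ are given in unary.

**Theorem 4.3** (Completeness for quantum computation). *Under the promises of Sec. 2.2, the circuit version can be solved in quantum polynomial time. It can also be solved in classical polynomial time with a PromiseBQP oracle. It is PromiseBQP-hard even for $s=\Lambda=1$ and a fixed $\epsilon>0$. Hence it has a randomized classical polynomial-time algorithm if and only if $\mathrm{PromiseBPP}=\mathrm{PromiseBQP}$.*

## 5 Conclusion

For pruned discretized networks with stable but incomplete training data, QRT finds winning tickets with exponentially fewer queries than any classical algorithm. Such instances exist for almost every mask and for every nonconstant activation. The circuit version of the task captures all of PromiseBQP.

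Our hard instances use exponentially many examples and a training set correlated with the teacher. It remains open which structured masks, such as those bounding the fan-in, admit similar separations. It is also open whether random masks attain the nearly linear bound of Theorem 4.2.

## Appendices

Appendix A analyzes Algorithm 1. Appendix B proves Theorem 4.1. Appendix C encodes circuits into training sets, and Appendix D derives Theorems 4.2 and 4.3 from this encoding.

## A Proof on Runtime for Finding Winning Tickets

*Proof of Theorem 3.1.* Let $y'$ be obtained by clipping and rounding the labels, with $y'=0$ outside $\Omega$. We use the label bound only to ensure that

$$
|y'(x)|\le\Lambda\ \text{ for all }x,\qquad\|y'-y\|\le\eta/J. \tag{6}
$$

Thus $O(\log(\Lambda J/\eta))$ bits per label suffice. Gates and classical arithmetic need only inverse-polynomial precision, which costs polylogarithmic factors.

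**Reconstruction.** Put $B=\Pi Q\Pi$. By (2), $0\preceq B\preceq(1-\kappa^{-2})I$. Since $\Pi y=(I-B)f$, we have $\sum_{j<J}B^j\Pi y=f-B^Jf$. Therefore

$$
f'=\sum_{j<J}(\Pi Q)^j\Pi y'\in H_A
\qquad\text{satisfies}\qquad
\|f'-f\|\le e^{-J/\kappa^2}+\eta\le2\eta .
$$

**State preparation.** Start with the uniform superposition. Query the table, rotate an ancilla to amplitude $y'(x)/\Lambda$, and undo the query.

To apply $Q$, flag the missing inputs. To apply $\Pi$, perform QRT, flag $a\in A$, and undo QRT. By (1), the branch in which the flag is set and the QRT ancillas return to zero carries $\Pi$. Use fresh ancillas for each factor.

Control these factors on a uniform superposition of $j<J$, and then undo that superposition. The branch in which all operations succeed is

$$
\frac1{J\Lambda\sqrt N}\sum_xf'(x)|x\rangle . \tag{7}
$$

The circuit uses $O(J)$ queries and $\widetilde O(JD)$ gates, up to precision factors.

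**Finding the lines.** Apply QRT and measure. By (1), the probability of seeing the successful branch and some $a\in\ell$ is $\|f'_\ell\|^2/(J\Lambda)^2$. At most $4/\eta^2$ lines have $\|f'_\ell\|\ge\eta$. Hence $O((J\Lambda/\eta)^2\log(1/\eta))$ repetitions record all of them with probability at least $0.995$.

For each $a$ on a recorded line, a Hadamard test between (7) and the Fourier state of $a$ estimates $\langle\chi_a,f'\rangle/(J\Lambda)$. With probability at least $0.995$, polynomially many tests give functions $u_\ell\in H_\ell$ with $\|u_\ell-f'_\ell\|\le\eta$ on all recorded lines. Set $u_\ell=0$ on the other lines, and let $u=\sum_\ell u_\ell$. Then

$$
\|u_\ell-f_\ell\|\le3\eta\qquad\text{for every line }\ell. \tag{8}
$$

**Choosing the nodes.** For a set $S$ of at most $s$ nodes of the pruned network, let $\Pi_S$ project onto its span. The quantity $\|\Pi_Su\|^2$ is a sum of contributions from separate lines, and each line has $P(P-1)=O(1)$ nodes. Enumeration within each recorded line, followed by dynamic programming over the node budget, therefore finds a maximizer $\hat S$. We output $\hat f=\Pi_{\hat S}u$.

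Every $S$ meets at most $s$ lines, so (8) gives $\|\Pi_S(f-u)\|\le3\eta\sqrt s=\epsilon/5$. Hence $\|\Pi_{\hat S}f\|\ge\max_S\|\Pi_Sf\|-2\epsilon/5$. Using $\|f\|\le1$, we obtain

$$
\|f-\hat f\|^2=\|f\|^2-\|\Pi_{\hat S}f\|^2+\|\Pi_{\hat S}(f-u)\|^2
\le\mathrm{opt}_s+\frac{4\epsilon}5+\frac{\epsilon^2}{25}\le\mathrm{opt}_s+\epsilon.\qquad\square
$$

## B Proof on Exponential Advantage for Pseudorandom Masks

We first verify the two examples. For a random mask and $x\ne0$, the normalized sum in (4) has mean $-1/(2N)$. It consists of at most $N$ independent terms, one per line, each of size at most $P/N$. Hoeffding's inequality and a union bound show that it is $O(\sqrt{D/N})$ for all $x\neq0$ with probability $1-o(1)$. The density concentrates at $1/2$.

For (5), let $q$ be the quadratic form and write $\mathbf 1[q(a)=0]=P^{-1}\sum_t\omega^{tq(a)}$. For $t\ne0$, every Fourier coefficient of $\omega^{tq}$ has modulus $N^{-1/2}$. Removing $a=0$ changes each coefficient by $1/N$. Thus (4) holds with $\alpha=1/P+o(1)$.

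For the rest of this appendix, put $K=\Pi-\alpha I$. By (4), $K$ has zero diagonal and entries of size at most $D/\sqrt N$. Also $\|K\|\le1$, and

$$
K^2=\alpha(1-\alpha)I+(1-2\alpha)K. \tag{9}
$$

The first lemma uses the extrapolation idea of Bourgain & Tzafriri (1991); see also Tropp (2008).

**Lemma B.1.** *Suppose that the mask is pseudorandom and that each input is missing independently with a fixed probability $0<\rho\le(200P)^{-3}$. Then $\Omega$ is $2\sqrt P$-stable with probability $1-o(1)$.*

*Proof.* Let $p$ be the least even integer with $p\ge\ln N$. When inputs are missing with probability $r$, expanding the trace gives

$$
m(r):=\mathbb E\operatorname{Tr}(QKQ)^p=\sum_{j=1}^pc_jr^j .
$$

Here $c_j$ is the total weight of closed walks of length $p$ with exactly $j$ distinct vertices. There are at most $N^jp^p$ such walks. For $j\le p/3$ this gives $|c_j|\le(pDN^{-1/6})^p$.

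We also have $0\le m(r)\le N$ on $[0,1]$. Bernstein's growth inequality bounds $|m(\zeta)|$ by $N\max_\pm|w\pm\sqrt{w^2-1}|^p$, where $w=2\zeta-1$. This is at most $7^pN$ for $|\zeta|\le1$. Cauchy's estimate then gives $|c_j|\le7^pN\le(7e)^p$ for every $j$.

Use the first bound for $j\le p/3$ and the second for $j>p/3$. For large $D$, we get $m(\rho)\le2p(7e\rho^{1/3})^p$. By Markov's inequality,

$$
\Pr\big[\|QKQ\|>1/(4P)\big]\le2p\,(28eP\rho^{1/3})^p=o(1).
$$

Outside this event, $\|\Pi Q\Pi\|=\|Q\Pi Q\|\le\alpha+1/(4P)\le1-1/(4P)$. This gives (2). $\square$

The next lemma is a form of the Gaussian distinguishing bound of Aaronson & Ambainis (2018). We include a proof based on their idea.

**Lemma B.2.** *Let $X_1,\dots,X_n$, with $n\ge2$, be centered jointly Gaussian variables of variance one. Suppose that their pairwise covariances have size at most $\mu$. The output of any algorithm making $T$ adaptive queries is within total variation distance $O(T\mu\sqrt{\log n})$ of its output on independent standard Gaussians.*

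*Proof.* We may assume that the algorithm is deterministic, never repeats a query, and has $1\le T\le1/(8\mu)$. Let $C$ be the conditional covariance matrix of the unqueried variables. Querying $j$ subtracts $C_{ij}C_{jk}/C_{jj}$ from $C_{ik}$.

As long as the off-diagonal entries have size at most $2\mu$ and the diagonal entries are at least $1/2$, each change has size at most $8\mu^2$. Since $8T\mu^2\le\mu$, induction shows that these conditions persist and that $C_{ii}\in[1-\mu,1]$.

Let $m_i$ be the conditional mean of $X_i$, frozen just before $i$ is queried. It is a martingale whose increments are conditionally Gaussian, with variance at most $8\mu^2$. It is therefore sub-Gaussian with variance proxy $8T\mu^2$. At every step, $\mathbb E\max_im_i^2=O(T\mu^2\log n)$.

For $v\in[1/2,1]$, the relative entropy of $\mathcal N(m,v)$ with respect to $\mathcal N(0,1)$ is at most $m^2/2+(1-v)^2$. By the chain rule, the two transcript distributions have relative entropy $O(T^2\mu^2\log n)$. Pinsker's inequality finishes the proof. $\square$

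*Proof of Theorem 4.1.* Let $\varphi$ be the standard Gaussian density. Define $\Delta$ by $\int_{-\Delta}^{\Delta}\varphi=\rho$, and put

$$
\lambda=\frac{\alpha\Delta}{\sqrt P},\qquad\epsilon=\frac{\Delta^2}{8P^3}\le\frac{\lambda^2}2 .
$$

**The instance.** Choose $a_*$ uniformly from $A$, and let $g_*=\sqrt P\,g_{a_*,0}$. Then $\|g_*\|=1$ and $|g_*|\le\sqrt P$. Let the values $z(x)$ be independent standard Gaussians, and define

$$
f=\lambda g_*+\Pi z,\qquad t=z+(\lambda/\alpha)g_* .
$$

By (1), $\Pi z$ is distributed as the pruned network with independent $\mathcal N(0,1/N)$ weights. We have

$$
f=\alpha t+Kz,\qquad|t(x)-z(x)|\le\Delta. \tag{10}
$$

Using independent coins, include $x$ in $\Omega$ with probability $\varphi(|t(x)|+\Delta)/\varphi(z(x))$. This ratio is at most one by (10). The rule keeps the common part of the shifted Gaussians, a standard device in robust statistics. It gives

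$$
\Pr[x\in\Omega,\ t(x)\in d\tau\mid a_*]=\varphi(|\tau|+\Delta)\,d\tau . \tag{11}
$$

The right side has total mass $1-\rho$ and does not depend on $a_*$.

**The promises.** By (11), inputs are missing independently with probability $\rho$. Lemma B.1 gives stability. Gaussian tail bounds and union bounds show that, with probability $1-o(1)$,

$$
\|\Pi z\|^2=\alpha+o(1),\qquad\max_x|f(x)|=O(\sqrt D),\qquad\max_\ell\|z_\ell\|^2=O(D/N). \tag{12}
$$

Since $\lambda\le2\rho$ and $\sqrt\alpha\le1-1/(4P)$, we also have $\|f\|\le1$. This proves the first assertion.

**The quantum bound.** The parameters $\eta$ and $J$ are constants. Each $f(x)$ is Gaussian given $a_*$, with bounded mean and variance. So there is a constant $\Lambda_0$ with $\mathbb E(|f(x)|-\Lambda_0)_+^2\le(\eta/4J)^2$.

The distance from $f$ to its clipping at $\pm\Lambda_0$ is an $N^{-1/2}$-Lipschitz function of $z$ in the Euclidean metric. By Gaussian concentration, it is at most $\eta/(2J)$ with probability $1-o(1)$. After rounding, (6) holds with $\Lambda_0$ in place of $\Lambda$. Appendix A now gives the second assertion.

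**The classical bound.** Under (12), $\mathrm{opt}_1\le\|f\|^2-\lambda^2+o(1)$. A network with at most $\sqrt N$ nodes, none on the line of $a_*$, has risk at least $\|f\|^2-O(D/\sqrt N)$. Thus a successful output must contain a node on that line.

Put $z'=Kz/\sqrt{\alpha(1-\alpha)}$. By (9), the $2N$ variables $z(x),z'(x)$ have variance one and pairwise covariances $O(D/\sqrt N)$. Given $a_*$ and the coins, (10) computes the table entry at $x$ from $z(x)$ and $z'(x)$.

Replace these $2N$ variables by independent standard Gaussians. By Lemma B.2, this changes the output distribution of a $T$-query algorithm by $O(TD^{3/2}/\sqrt N)$, for each $a_*$.

After the replacement, the table entries are independent given $a_*$, and an observed label equals $\alpha t(x)+\sqrt{\alpha(1-\alpha)}\,z'(x)$. By (11), the whole table is then independent of $a_*$. The output meets the line of $a_*$ with probability at most $P\sqrt N/|A|=o(1)$.

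The success probability on the original instance is therefore $O(TD^{3/2}/\sqrt N)+o(1)$. $\square$

## C Proof on Encoding Circuits into Training Sets

Let $\Sigma=\mathbb Z_P^2$, and call its elements *digits*. Fix a finite set $\mathcal G$ of rational $\Sigma\times\Sigma$ matrices of operator norm at most one, containing all permutation matrices.

A *gate* acts on functions on $\Sigma^n$. It selects one position and, for each value of the other digits, applies a matrix from $\mathcal G$ at that position. The matrix may depend on the other digits. A *digit circuit* applies $T$ gates to the constant function $1$ and produces a function $\psi_{\rm out}$.

**Lemma C.1.** *There is a nonzero function $F$ of a constant number of $\mathbb Z_P$-coordinates, depending only on $P,g,\mathcal G$, with the following property. Fix $\zeta>0$. For all $n,T\ge2$, there is an efficiently decidable mask $A$ in dimension $D=2n+O(\log(nT))$. The input coordinates include those of $F$ and, separately, $n$ digits. We have $F\psi\in H_A$ for every real function $\psi$ of these digits.*

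*Moreover, every digit circuit with $T$ gates determines an instance with this mask such that:*

1. *the assumptions of Sec. 2.2 hold with $\Lambda=1$ and $\kappa=\operatorname{poly}(n,T)$, and $M\ge N/\operatorname{poly}(n,T)$;*
2. *$\|f-F\psi_{\rm out}\|\le\zeta$;*
3. *given the gate positions, each table entry is efficiently computable from the matrix chosen by one gate at one point.*

*Proof.* We first express the circuit as a sparse linear system. We then turn each equation into a label.

**Step 1: a small group of operators.** Choose $m=O(\log(nT))$ such that $P^m>n$ and $P^m/T$ exceeds a sufficiently large constant. Let $X$ consist of the points

$$
p=(\tau,\theta,c,x_0,x_1,\dots,x_n)\in\mathbb Z_P^m\times\mathbb Z_P\times\mathbb Z_P^m\times\Sigma^{n+1}.
$$

The coordinate $\tau$ is a clock, $(\theta,c)$ holds an address, and $x_0$ is a spare digit. Write frequencies as $\xi=(\xi_\tau,v,\xi_c,\xi_0,\dots,\xi_n)$. Let $V$ be the space of real functions on $X$ whose frequencies have $v\ne0$. Equivalently, these functions sum to zero over $\theta$.

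For $1\le i\le n$, let $d_i\in\mathbb Z_P^m\setminus\{0\}$ be the base-$P$ expansion of $i$. Put $\Gamma=\mathbb Z_P^m\times\mathbb Z_P\times\Sigma\times\Sigma$. For $v\ne0$, define

$$
\pi(\xi)=\begin{cases}(\xi_\tau,v,\xi_0,\xi_i)&\text{if }\xi_c=vd_i\text{ for some }i,\\(\xi_\tau,v,\xi_0,0)&\text{otherwise.}\end{cases}
$$

Then $\pi(\xi)\ne0$, and $\pi(t\xi)=t\pi(\xi)$ for $t\ne0$. Hence

$$
U^w\chi_\xi=\omega^{w^\top\pi(\xi)}\chi_\xi,\qquad w\in\Gamma,
$$

defines real orthogonal operators on $V$ with $U^{w+w'}=U^wU^{w'}$. The first three components of $w$ translate $\tau$, $\theta$ and $x_0$. On functions of the form $g(\theta+d_i^\top c)\psi(\tau,x)$, the last component translates $x_i$. Thus a group of polynomial size can address all $n$ digits.

**Step 2: elementary operations.** Consider functions of $(\theta,c,x)$ that sum to zero over $\theta$. The following operations preserve this space and have norm at most one on all of it.

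- (a) Apply a matrix from $\mathcal G$ to $x_0$, chosen according to $x_1,\dots,x_n$.
- (b) Substitute $\theta+d^\top c$ for $\theta$, for a fixed $d$.
- (c) On each slice of fixed $x_0$, apply $U^{(0,0,0,-x_0)}$.

Operation (c) is orthogonal because the multiplier of $U^{(0,0,0,w)}$ does not involve $\xi_0$ or $\xi_\tau$. It therefore acts orthogonally within each slice.

Start from $g(\theta)\psi(x)$. Apply (b) with $d_i$, then (c), then (b) with $-d_i$. The result is the substitution $x_i\mapsto x_i-x_0$ in $\psi$. Operation (a) supplies the substitutions $x_0\mapsto x_0+x_i$ and $x_0\mapsto-x_0$. Together they exchange the two digits:

$$
(x_0,x_i)\mapsto(-x_0,x_i)\mapsto(x_i-x_0,x_i)\mapsto(x_i-x_0,x_0)\mapsto(x_i,x_0).
$$

A gate at position $i$ is an exchange, an operation (a), and another exchange. Consequently, $T'=O(T)$ elementary operations $E_1,\dots,E_{T'}$ take $g(\theta)$ to $g(\theta)\psi_{\rm out}$. Set $E_j=I$ for $T'<j<P^m$.

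**Step 3: the linear system.** List the clock values as $\tau_0,\tau_1,\dots$. Define $u\in V$ by

$$
u(\tau_0,\cdot)=g(\theta),\qquad u(\tau_j,\cdot)-E_ju(\tau_{j-1},\cdot)=0\quad(j\ge1). \tag{13}
$$

The history is constant after time $T'$, so

$$
\|u-g(\theta)\psi_{\rm out}\|\le2\sqrt{T'/P^m}. \tag{14}
$$

Let $q$ be a common denominator of the entries in $\mathcal G$, and put $L=q(1+P^2)$. Multiply (13) by $q$ and split the integer coefficients into signs. The equation at each $p\in X$ becomes

$$
(\mathcal Lu)(p):=\sum_{l=1}^L\sigma_l(p)\,(U^{w_l(p)}u)(p)=y_0(p), \tag{15}
$$

where $\sigma_l(p)\in\{0,\pm1\}$, $w_l(p)\in\Gamma$ and $y_0=q\,g(\theta)\mathbf 1[\tau=\tau_0]$.

Every $E_j$ is a contraction. For any $u'\in V$, the norm of each clock slice is therefore at most the sum of the norms of the clock slices of $\mathcal Lu'$. It follows that

$$
\|u'\|\le P^m\|\mathcal Lu'\|\qquad\text{for all }u'\in V. \tag{16}
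$$

**Step 4: the mask.** The input space of the network is $\Gamma^{2L}\times X$, of dimension $D=2n+O(m)$. Let $A$ consist of the frequencies

$$
(0,\dots,0,\pi(\xi),0,\dots,0;\ \xi),\qquad v\ne0,
$$

where $\pi(\xi)$ occupies one of the $2L$ blocks. By homogeneity of $\pi$, this set is a union of lines. It is efficiently decidable and does not depend on the gates. Different blocks give disjoint sets of frequencies, so the elements of $H_A$ are exactly

$$
h(w,p)=\sum_{j=1}^{2L}(U^{w_j}u_j)(p),\qquad u_j\in V,\qquad\text{with}\quad\|h\|^2=\sum_j\|u_j\|^2. \tag{17}
$$

Let $e\in\Gamma$ be the unit shift of $\theta$, and put $S=U^e$. Since $v\ne0$, the operator $S-I$ has an inverse on $V$ of norm at most $P$. Define $\mathcal E:V\to H_A$ by

$$
(\mathcal Eu')(w,p)=\sum_{l=1}^L\big((U^{w_l}-U^{w_{L+l}})(S-I)^{-1}u'\big)(p).
$$

Its norm is $O(1)$.

**Step 5: the training set.** For every $p\in X$, put the following points in $\Omega$.

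- The point $(0,p)$.
- The points $(e^{l,l'},p)$ for $1\le l,l'\le L$. Here $e^{l,l'}$ has $e$ in blocks $l$ and $L+l'$, and zero elsewhere.
- The point $(\bar w(p),p)$. Blocks $l$ and $L+l$ of $\bar w(p)$ are $(w_l(p)+e,\,w_l(p))$, $(w_l(p),\,w_l(p)+e)$ or $(0,0)$, according as $\sigma_l(p)$ is $1$, $-1$ or $0$.

For every $u'\in V$, substitution shows that $\mathcal Eu'$ vanishes at points of the first two kinds. At points of the third kind,

$$
(\mathcal Eu')(\bar w(p),p)=(\mathcal Lu')(p). \tag{18}
$$

Take the teacher $f=c_0\mathcal Eu$. Choose the rational constant $c_0>0$, depending only on $P$ and $\mathcal G$, so that $c_0\|\mathcal E\|\le1$ and $c_0q\le1$. Then $\|f\|\le1$. The labels are zero at points of the first two kinds and $c_0y_0(p)$ at points of the third kind. If two listed points coincide, their labels agree, since both are values of $f$.

Computing $\bar w(p)$ requires at most one choice of a gate matrix. This proves assertion 3. Also $M\ge|X|=N/|\Gamma|^{2L}$.

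For a function $g(\theta)\psi(x_1,\dots,x_n)$, the frequencies $\xi_\tau,\xi_c,\xi_0$ vanish. On such a function, $U^w$ only translates $\theta$. Thus $c_0\mathcal E(g\psi)=F\psi$, where

$$
F=c_0\sum_{l=1}^L\big(\bar g(\theta+\theta_l)-\bar g(\theta+\theta_{L+l})\big),\qquad\bar g=(S-I)^{-1}g,
$$

and $\theta_j$ is the $\theta$-component of $w_j$. This function is nonzero and does not depend on $n$ or $m$. Equation (14) gives assertion 2.

**Step 6: stability.** Let $h$ be as in (17), and put $\varrho=|\Gamma|^L\|\mathbf 1_\Omega h\|$. As functions of $p\in X$, each of

$$
h(0,p),\qquad h(e^{l,l'},p),\qquad h(\bar w(p),p)
$$

has norm at most $\varrho$. The second minus the first equals $(S-I)(u_l+u_{L+l'})$. Hence $\|u_l+u_{L+l'}\|=O(\varrho)$ for all $l,l'$.

So $u_1,\dots,u_L$ are within $O(\varrho)$ of $u_1$, and $u_{L+1},\dots,u_{2L}$ are within $O(\varrho)$ of $-u_1$. With $u'=(S-I)u_1$, we obtain

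$$
h=\mathcal Eu'+h',\qquad\|h'\|=O(\varrho).
$$

The function $p\mapsto h'(\bar w(p),p)$ has norm at most $|\Gamma|^L\|h'\|$. Equation (18) now gives $\|\mathcal Lu'\|=O(|\Gamma|^L\varrho)$. By (16),

$$
\|h\|=O(P^m|\Gamma|^L\varrho)=O(P^m|\Gamma|^{2L})\,\|\mathbf 1_\Omega h\|.
$$

Since $L$ is constant and $|\Gamma|=P^{m+5}=\operatorname{poly}(n,T)$, assertion 1 follows. $\square$

## D Proof on Nearly Maximal Advantage and Completeness

For $z_1,\dots,z_k:\{0,1\}^\nu\to\{\pm1\}$, let $Z_j=\operatorname{diag}(z_j)$. Let $\mathsf H$ be the Hadamard transform on $\nu$ qubits. The $k$-fold Forrelation is

$$
\Phi=\langle0|\,\mathsf HZ_k\mathsf H\cdots\mathsf HZ_1\mathsf H\,|0\rangle .
$$

We use three published results.

- **(F1)** (Bansal & Sinha, 2021.) For fixed $k\ge2$, distinguishing $\Phi\ge2^{-5k}$ from $|\Phi|\le2^{-5k-1}$ with bounded error requires $2^{\nu(1-1/k)}/\operatorname{poly}(\nu)$ classical queries to the $z_j$.
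- **(F2)** (Aaronson & Ambainis, 2018.) For $k=\operatorname{poly}(\nu)$ and functions $z_j$ given by circuits, distinguishing $\Phi\ge3/5$ from $|\Phi|\le1/100$ is PromiseBQP-complete.
- **(F3)** (Beneš, 1965.) Every permutation of $\Sigma^n$ is a product of $2n-1$ permutations, each of which changes only one specified digit.

We may assume that $\nu$ is even. For (F2), run two copies side by side, which replaces $\Phi$ by $\Phi^2$. In both problems there are then rational constants $r>\gamma>0$ such that $|\Phi|\ge r+\gamma$ on yes-instances and $|\Phi|\le r-\gamma$ on no-instances.

**A digit circuit for $\Phi$.** Use $x_1=(s_1,s_2)$ as a flag, and use $x_2,\dots,x_n$ to hold the $\nu$ qubits. Let $W$ be the reflection of $\mathbb R^\Sigma$ that exchanges the Euclidean unit vectors $P^{-1}\mathbf 1$ and $|0\rangle$. It is rational.

First apply $W$ to each of $x_2,\dots,x_n$. Next run the Forrelation circuit, controlled on $x_1=0$. Then apply $W|0\rangle\langle0|$ to each of $x_2,\dots,x_n$. The resulting function equals $\Phi$ when $x_1=0$, and equals $1$ otherwise.

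Let $h_0=\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$ on $\mathbb Z_P$. Apply one last gate to the flag. Its column indexed by $0$ is $c_1h_0(s_1)$, one other column is $c_1rh_0(s_2)$, and its remaining columns vanish. Choose the rational constant $c_1>0$ so that this matrix is a contraction. Then

$$
\psi_{\rm out}=c_1\big(\Phi\,h_0(s_1)+r\,h_0(s_2)\big). \tag{19}
$$

Each $Z_j$ is one gate, whose diagonal sign matrix depends on $O(1)$ values of $z_j$. Each $\mathsf H$ is a product of two-qubit Hadamard transforms. These have entries $\pm1/2$, and we extend them by the identity to the $P^2\ge4$ symbols of a digit. Thus a fixed finite set $\mathcal G$ suffices. The two proofs below specify how the qubits are stored. In both, the all-zero string is stored as the all-zero digits.

**The winning node reveals the answer.** Apply Lemma C.1 to this circuit. By (19),

$$
\|f-\Phi f^{(1)}-rf^{(2)}\|\le\zeta,\qquad f^{(i)}=c_1F\,h_0(s_i)\in H_A .
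$$

Let $\beta>0$ be the largest absolute correlation of $f^{(1)}$ with a node normalized to unit norm. It is attained in the mask, because $f^{(1)}\in H_A$. Exchanging $s_1$ and $s_2$ shows that $f^{(2)}$ has the same largest correlation. Both are fixed functions of a constant number of coordinates, so $\beta$ does not depend on $n$, $T$ or $\zeta$. Set

$$
\zeta=\gamma\beta/4,\qquad\epsilon=\gamma^2\beta^2/8 .
$$

Say that a node has *type 1* if its vector $a$ has a nonzero entry at the coordinate $s_1$, and *type 2* otherwise. Nodes of type 1 are orthogonal to $f^{(2)}$, and nodes of type 2 are orthogonal to $f^{(1)}$. For absolute correlations of normalized nodes with $f$, this gives the following.

- On a yes-instance, some node has correlation at least $(r+\gamma)\beta-\zeta$. Every node of type 2 has correlation at most $r\beta+\zeta$.
- On a no-instance, some node has correlation at least $r\beta-\zeta$. Every node of type 1 has correlation at most $(r-\gamma)\beta+\zeta$.

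The best risk achievable with a given node is $\|f\|^2$ minus its squared correlation. Hence a node of the wrong type, or the empty network, has risk at least $\mathrm{opt}_1+\gamma^2\beta^2/4$. Every output satisfying (3) with $s=1$ therefore decides the Forrelation instance through the type of its node.

*Proof of Theorem 4.2.* Fix an integer $k>\max\{1,1/\delta\}$. Let $n$ be least with $P^{2(n-2)}\ge2^\nu$. Identify $\{0,1\}^\nu$ with a subset of $\Sigma^{n-1}$.

To transform a pair of qubits, permute $\Sigma^{n-1}$ so that the pair is stored in $x_2$ and the other bits are stored in $x_3,\dots,x_n$. Apply the two-qubit Hadamard transform, and undo the permutation. By (F3), this takes $O(n)$ gates. Thus $T=O(k\nu^2)$, and Lemma C.1 gives

$$
D=\Theta(\nu),\qquad N\le2^\nu\operatorname{poly}(\nu),\qquad\kappa=\operatorname{poly}(D),\qquad M\ge N/\operatorname{poly}(D).
$$

The mask does not depend on the $z_j$, and each table query can be answered with $O(1)$ queries to them. By (F1), a classical algorithm needs $N^{1-1/k}/\operatorname{poly}(D)$ queries. This exceeds $N^{1-\delta}$ for large $\nu$. Theorem 3.1 gives the quantum bound. $\square$

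*Proof of Theorem 4.3.* For hardness, store two qubits in each digit. All gate choices are then efficiently computable from the circuits for the $z_j$. Lemma C.1 gives circuits for the mask and the table in polynomial time, with polynomially bounded $\kappa$. The type of the output node decides the problem in (F2).

Theorem 3.1 gives a quantum polynomial-time algorithm, since circuits can be evaluated in superposition.

Finally, a PromiseBQP oracle estimates acceptance probabilities of quantum circuits to inverse-polynomial additive error. It can therefore replace the Hadamard tests. To replace the sampling step, put $t=\eta^2/(PJ^2\Lambda^2)$. Every line with $\|f'_\ell\|\ge\eta$ contains an $a$ that is measured in the successful branch with probability at least $t$.

Build the candidates for $a$ one coordinate at a time. For each prefix, estimate to within $t/4$ the probability of measuring it in the successful branch. Keep the prefix if the estimate is at least $t/2$. At most $4/t$ prefixes survive at each length, and every required line is found. The rest of Algorithm 1 is classical. $\square$
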